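# ON OPTIMAL ESTIMATION OF A QUADRATIC FUNCTIONAL UNDER SHAPE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Over smoothness classes, estimation of the integral of a squared density has a regular case, with the parametric rate, and an irregular case, where the rate is slower and adaptation costs a logarithmic factor. We determine the minimax risk, up to constants and in every fixed dimension $d$, when smoothness is replaced by a shape constraint. We treat bounded monotone densities on a cube, bounded convex densities on a cube, and log-concave densities under an exponential envelope. Root-$n$ estimation is possible exactly when $d\le2$, $d\le7$ and $d\le4$, respectively. In higher dimensions the optimal root mean-squared errors are of order $n^{-(2d+1)/(d(d+2))}$, $n^{-(7d+24)/((d+4)(d+6))}$ and $n^{-3/(d+2)}$.

These three rates are slower than those for smoothness classes of the same entropy, and no second-order $U$-statistic with a nonrandom bounded kernel attains them. We also show that the logarithmic cost of adaptation disappears. In every irregular dimension, one estimator is rate optimal over the whole class and attains the usual information bound on its members of Hölder smoothness above $d/4$.

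*Key words and phrases.* Functional estimation, adaptation, elbow phenomenon, monotonicity, convexity, log-concavity.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, and consider estimating
$$F(f)=\int f^2(x)\,dx .$$
Over a Hölder ball of smoothness $s$, the best root mean-squared error is of order $n^{-1/2}$ if $s\ge d/4$ and $n^{-4s/(4s+d)}$ otherwise. See Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996), and Donoho and Nussbaum (1990) for white noise. Efromovich and Low (1996) proved, in white noise, that an estimator which is rate optimal in the regular case must lose a power of $\log n$ in the irregular case. Versions for densities are in Giné and Nickl (2008) and Mukherjee, Tchetgen Tchetgen and Robins (2015).

Shape constraints are the main alternative to an assumption of unknown smoothness; see Samworth (2025) for a survey. We ask where the elbow lies under such a constraint, what the irregular rates are, and whether the logarithmic loss persists. Fix $d$ and a constant $B$ which is sufficiently large in terms of $d$, and consider three classes:

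- $\mathcal M$, the densities on $[0,1]^d$ which are bounded by $B$ and nondecreasing in each coordinate;
- $\mathcal C$, the convex densities on $[0,1]^d$ which are bounded by $B$;
- $\mathcal L$, the log-concave densities on $\mathbb R^d$ with $f(x)\le Be^{-|x|}$.

After a dilation depending only on $d$, every log-concave density with mean zero and identity covariance belongs to $\mathcal L$; see Kim and Samworth (2016). Write
$$R_n(\mathcal F)=\inf_{\hat F}\sup_{f\in\mathcal F}E_f\big(\hat F-F(f)\big)^2 .$$
Our main result is that
$$
\begin{aligned}
R_n^{1/2}(\mathcal M)&\asymp\begin{cases}n^{-1/2},&d\le2,\\ n^{-(2d+1)/(d(d+2))},&d\ge3,\end{cases}\\
R_n^{1/2}(\mathcal C)&\asymp\begin{cases}n^{-1/2},&d\le7,\\ n^{-(7d+24)/((d+4)(d+6))},&d\ge8,\end{cases}\\
R_n^{1/2}(\mathcal L)&\asymp\begin{cases}n^{-1/2},&d\le4,\\ n^{-3/(d+2)},&d\ge5.\end{cases}
\end{aligned}\tag{1.1}
$$
The second line of each pair is called the irregular case. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and $B$ unless otherwise stated. Norms and distances are those of $L_2$, and $|A|$ is the volume of a set $A$.

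Much is known about estimating $f$ itself. The relevant entropy bounds and rates are due to Gao and Wellner (2007), Guntuboyina and Sen (2013), Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019). For integral functionals of a univariate monotone density, see Mukherjee and Sen (2019). We know of no earlier determination of the critical dimensions or the irregular rates in (1.1).

The table compares exponents $e$ in the error $n^{-e}$ for the irregular case.

| Class | First-order correction | Quadratic estimators (at best) | Minimax | Smoothness class of equal entropy |
|---|---|---|---|---|
| $\mathcal M$ | $\frac1d$ | $\frac2{d+2}$ | $\frac{2d+1}{d(d+2)}$ | $\frac2{d+1}$ |
| $\mathcal C$ | $\frac4{d+4}$ | $\frac6{d+6}$ | $\frac{7d+24}{(d+4)(d+6)}$ | $\frac8{d+8}$ |
| $\mathcal L$ | $\frac2{d+1}$ | $\frac2{d+2}$ | $\frac3{d+2}$ | $\frac4{d+3}$ |

The first column of exponents is the guarantee for a linearly corrected plug-in estimator, whose bias is the squared error of the density estimate. Balakrishnan, Kennedy and Wasserman (2023) show that such a guarantee cannot be improved if only the accuracy of that estimate is known. The second column is Proposition 2.1 below. The closest earlier phenomenon is due to Cai and Low (2005, 2006), who showed that quadratic estimators can fail over sparse Besov bodies and used thresholding in a fixed basis. Here the difficulty comes from edges of unknown position and direction, and the geometry of the estimator is learned from the data.

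All three rates follow one formula. Define
$$
(\gamma,\sigma)=\begin{cases}(\max\{2d-2,\,3\},\ 1/2)&\text{for }\mathcal M,\\ (d/2,\ 3/2)&\text{for }\mathcal C,\\ (\max\{d-1,\,3d/5\},\ 1/2)&\text{for }\mathcal L.\end{cases}\tag{1.2}
$$
The number $\gamma$ is an entropy exponent, and $\sigma$ is the $L_2$ smoothness of a jump or a kink. The second entries in the maxima matter only for $d\le2$, where a crude value suffices. Set
$$
\varepsilon_n=n^{-1/(\gamma+2)},\qquad N_n=n\varepsilon_n^2=\varepsilon_n^{-\gamma},\qquad \rho_n=n^{-1}N_n^{(d+2\sigma)/(d+4\sigma)}.\tag{1.3}
$$
Then (1.1) says that $R_n\asymp n^{-1}+\rho_n^2$.

Section 2 gives the lower bounds and Section 3 the optimal estimator. Section 4 treats adaptation and the boundary case $d=4$ for log-concave densities. All proofs are collected in Section 5.

## 2. Lower bounds

**THEOREM 2.1.** *For $\mathcal F\in\{\mathcal M,\mathcal C,\mathcal L\}$, every $d\ge1$ and all large $n$,*
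$$R_n(\mathcal F)\ge c\,(n^{-1}+\rho_n^2).$$

The usual construction compares one density with a mixture over a hypercube. We compare two mixtures, a device also used by Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

Both priors place sharp edges of relative thickness $\ell$ in about $N_n$ cells. Each cell carries a bounded amount of information, so its edge cannot be located. Along an edge the shape constraint has slack, and the second prior uses that slack to add ripples with random signs. The ripples raise $F$ by about $N_n\ell^{2\sigma}/n$. Because the position and direction of the edge are hidden, their energy is spread over about $\ell^{-d}$ dimensions in each cell. They remain undetectable as long as $N_n\ell^{d+4\sigma}$ is small, and this gives $\rho_n$.

The same construction with a single cell limits quadratic estimators.

**PROPOSITION 2.1.** *Let $d\ge3$ and $\mathcal F\in\{\mathcal M,\mathcal C,\mathcal L\}$. Let $T_n=\{n(n-1)\}^{-1}\sum_{i\ne j}K_n(X_i,X_j)$, where $K_n$ is nonrandom, symmetric and bounded, with a bound that may depend on $n$. Then for all large $n$,*
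$$\sup_{f\in\mathcal F}E_f\big(T_n-F(f)\big)^2\ge c\,n^{-8\sigma/(d+4\sigma)} .$$

These estimators therefore lose a power of $n$ in every irregular case. They also miss the root-$n$ rate for $\mathcal C$ with $d=7$ and for $\mathcal L$ with $d=3,4$, where that rate is attainable.

## 3. A rate optimal sequence of estimators

The upper bound rests on the fact that a small ball in a shape class is much better approximated by linear spaces than the class as a whole.

**CONDITION $W(\gamma,\sigma)$.** For every $g\in\mathcal F$, $0<\varepsilon\le1$ and integer $1\le m\le\varepsilon^{-\gamma}$, there is a linear space $V=V(g,\varepsilon,m)\subset L_2$ such that
$$
\dim V\le C\varepsilon^{-\gamma}m^d,\qquad \operatorname{dist}^2(f,V)\le Cm^{-2\sigma}\big(\varepsilon^2+\|f-g\|^2\big)\quad\text{for all }f\in\mathcal F.\tag{3.1}
$$

For a space $V$ with orthonormal basis $e_1,\dots,e_D$ and a subsample of size $k$, let
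$$U(V)=\frac1{k(k-1)}\sum_{i\ne j}\sum_{l=1}^De_l(X_i)e_l(X_j).\tag{3.2}$$
This is the projection statistic used by Laurent (1996). Laurent and Massart (2000) choose the space by penalization. We choose it from a pilot estimate.

Let $\mathcal G\subset\mathcal F$ be a smallest $\varepsilon_n$-net and let $m_n=\lfloor N_n^{1/(d+4\sigma)}\rfloor$. Split the sample into two halves. From one half, with empirical measure $\mathbb P$, compute
$$\hat g=\arg\min_{g\in\mathcal G}\{\|g\|^2-2\mathbb Pg\}.\tag{3.3}$$
From the other half compute $U(V(\hat g,\varepsilon_n,m_n))$. Repeat with the halves exchanged. Let $\hat F_n$ be the average of the two $U$-statistics, weighted by their sample sizes.

**THEOREM 3.1.** *Let $\mathcal F$ be any class of densities bounded by $B$ which satisfies $W(\gamma,\sigma)$ for some $\gamma,\sigma>0$. With $\rho_n$ as in* (1.3),
$$\sup_{f\in\mathcal F}E_f\Big(\hat F_n-F(f)-\frac2n\sum_{i=1}^n\{f(X_i)-F(f)\}\Big)^2\le C\rho_n^2 ,$$
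*where $C$ may also depend on $\gamma$, $\sigma$ and the constant in* (3.1).

**THEOREM 3.2.** *The classes $\mathcal M$, $\mathcal C$ and $\mathcal L$ satisfy $W(\gamma,\sigma)$ with the values* (1.2).

Let $I(f)=4\operatorname{Var}_f f(X_1)$ be the information bound for $F$ in the unrestricted model. Combining the three theorems gives the following.

**COROLLARY 3.1.** *The relations* (1.1) *hold, and $\hat F_n$ attains them. For $\mathcal M$ with $d\le2$, $\mathcal C$ with $d\le7$ and $\mathcal L$ with $d\le3$ we have $n\rho_n^2\to0$, and hence*
$$\sup_{f\in\mathcal F}\big|nE_f(\hat F_n-F(f))^2-I(f)\big|\to0 .$$

## 4. Discussion

### 4.1. *Adaptation without a logarithmic loss*

In Efromovich and Low (1996), a polynomially smaller risk at a single smooth function forces a logarithmic increase in the maximum risk. For the three shape classes, any estimator can be matched on the smooth members with no loss in the minimax rate.

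**THEOREM 4.1.** *Let $\mathcal F$ be $\mathcal M$ with $d\ge3$, $\mathcal C$ with $d\ge8$ or $\mathcal L$ with $d\ge5$. Let $\mathcal S_1,\mathcal S_2,\dots$ be subsets of $\mathcal F$ such that $\mathcal S_i$ has $L_2$ metric entropy $O(\delta^{-\gamma_i})$ for some $\gamma_i<\gamma$. For every sequence of estimators $\tilde F_n$ there is a sequence $F_n^*$ such that*
$$\sup_{f\in\mathcal F}E_f(F^*_n-F(f))^2\asymp R_n(\mathcal F)$$
*and, for each $i$ and all large $n$,*
$$E_f(F^*_n-F(f))^2\le E_f(\tilde F_n-F(f))^2+Cn^{-2}\qquad\text{for all }f\in\mathcal S_i .$$

For example, let $\mathcal S_i$ consist of the members of $\mathcal F$ with Hölder norm at most $i$ and smoothness $d/4+1/i$, on the cube for $\mathcal M$ and $\mathcal C$ and on $\mathbb R^d$ for $\mathcal L$. Then $\gamma_i<4\le\gamma$ is available.

Take $\tilde F_n=U(V)$, where $V$ consists of piecewise polynomials of a large fixed degree on a regular grid of about $n/\log n$ cells. For $\mathcal L$ the grid covers $[-\log n,\log n]^d$. The squared approximation error is $o(n^{-1/2})$ on each $\mathcal S_i$, so by (5.4) below the risk of $\tilde F_n$ is $\{I(f)+o(1)\}/n$. Thus $F_n^*$ attains the information bound on all these classes and is rate optimal over $\mathcal F$.

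The reason is that the bias of (3.2) can be bounded from the data by means of (3.1). Once the data confirm that $f$ is unusually close to a pilot estimate, $F(f)$ can be located more accurately than $\rho_n$.

### 4.2. *The boundary case*

For log-concave densities in dimension four, $\rho_n=n^{-1/2}$. The parametric rate is attainable there, but the information bound is not attainable uniformly.

**PROPOSITION 4.1.** *If $d=4$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat F}\sup_{f\in\mathcal L}\big[nE_f(\hat F-F(f))^2-I(f)\big]>0 .$$

### 4.3. *Scope*

We have not studied how the constants grow with $d$, and we make no claim of computational efficiency. The net in (3.3) is only a convenience. The proof of Theorem 3.1 uses the pilot only through $\hat g\in\mathcal F$ and $E\|\hat g-f\|^4\lesssim\varepsilon_n^4$.

## 5. Proofs

**PROOF OF THEOREM 2.1.** The densities $1+t(x_1-1/2)$ on $[0,1]^d$, $1/2\le t\le1$, lie in all three classes and have $F=1+t^2/12$. Two values of $t$ at distance $n^{-1/2}$ give $R_n\ge c/n$.

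It remains to prove $R_n\ge c\rho_n^2$ in the irregular cases. The argument also covers $\mathcal L$ with $d=4$.

*Step 1. An edge and its ripples.* Write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$. Let $b$ be uniform on $[1/5,1/4]$. Independently, let $\omega$ be uniform on a ball of radius $1/10$ in $\mathbb R^{d-1}$, centered at $(-2,\dots,-2)$ for $\mathcal M$ and at $0$ otherwise. For small $\ell>0$ put
$$z=z(x)=\big(b+\omega\cdot y+|y|^2/2-x_1\big)/\ell .$$

Let $\psi$ be the $d$th derivative of a nonzero smooth function supported in $(1,2)$. Then $\int\psi=0$, and its Fourier transform satisfies $|\hat\psi(t)|^2\lesssim|t|^{d-1}$. Let $\chi\neq0$ be smooth and supported in $(0,1)^{d-1}$. Consider those functions $\chi_k(y)=\chi(\ell^{-1/2}y-k)$, $k\in\mathbb Z^{d-1}$, which are supported in $\{|y|\le1/(20d)\}$. Their number is of order $\ell^{-(d-1)/2}$.

With $\nu=\sigma-1/2\in\{0,1\}$, independent random signs $\xi_k$ and a small constant $\kappa$, define
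$$H=\sum_k\xi_kH_k,\qquad H_k=\kappa\ell^\nu\psi(z)\chi_k(y).$$
The $H_k$ have the parabolic scaling of the curvelets of Candès and Donoho (2004). They are supported in $[-1/2,1/2]^d$ and integrate to zero in $x_1$. Also $\|H\|^2\asymp\ell^{2\sigma}$.

Let $\Gamma$ be smooth and convex, with $\Gamma=0$ on $(-\infty,0]$, $\Gamma'$ bounded and $\Gamma''\ge1$ on $[1,2]$. Let $\zeta\ge0$ be smooth, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. Define a model cell $\Omega$, which contains the support of $H$, and an edge $G$ by
$$
\begin{array}{lll}
\mathcal M:&\Omega=[-1,1]^d,&G=-\zeta\,\Gamma'(z);\\
\mathcal C:&\Omega=[-1,1]^d,&G=\ell\zeta\,\Gamma(z);\\
\mathcal L:&\Omega=\{|y|^2\le x_1\le1\},&G=(e^{-z_+^2}-1)1_\Omega .
\end{array}
$$
The function $G$ is bounded, and for $\mathcal C$ it is Lipschitz, uniformly in $\ell$. We now check shape properties of $G+iH$ for $i\in\{0,1\}$ and small $\kappa$.

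For $\mathcal M$, every partial derivative of $z$ on $\Omega$ lies in $[-C/\ell,-0.9/\ell]$. Hence $\partial_jG\ge0.9\,\zeta\Gamma''(z)/\ell-C$. Also $|\partial_jH|\le C\kappa/\ell$, and $\zeta\Gamma''(z)\ge1$ on the support of $H$. So all partial derivatives of $G+iH$ are at least $-C$.

For the other two classes, let dots denote derivatives along a line at unit speed. Then $\ddot z=|\dot y|^2/\ell$. Consequently a function of $(z,\ell^{-1/2}y)$ with $C^2$ norm $O(\kappa)$ has second derivative $O(\kappa)(\dot z^2+\ddot z)$.

For $\mathcal C$, we have $\ddot G\ge\ell\zeta\Gamma''(z)\dot z^2-C$ and $|\ddot H|\le C\kappa(\ell\dot z^2+1)$. So all second directional derivatives of $G+iH$ are at least $-C$.

For $\mathcal L$, put $\Phi=-\log(e^{-z_+^2}+iH)\ge0$. Off the support of $H$ this is the convex function $z_+^2$. Where $1\le z\le2$, the second derivative of $z^2$ is at least $2(\dot z^2+\ddot z)$, while that of $\Phi-z^2$ is $O(\kappa)(\dot z^2+\ddot z)$. Thus $\Phi$ is convex on $\mathbb R^d$. It vanishes on $\{x_1\ge\max(1,|y|^2)\}$, because there $\ell z\le b+|\omega|\sqrt{x_1}-x_1/2<0$.

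*Step 2. The ripples are diffuse.* We claim that for every compactly supported $q\in L_2$,
$$E\langle H,q\rangle^2\lesssim\ell^{d+2\sigma}\|q\|^2 .\tag{5.1}$$
Put $q_k(x_1,y)=\chi_k(y)\,q(x_1+|y|^2/2,y)$, so that $\sum_k\|q_k\|^2\lesssim\|q\|^2$. As a function of $b\in\mathbb R$, the inner product $\langle H_k,q\rangle$ has Fourier transform $\kappa\ell^{\nu+1}\hat\psi(\ell t)\hat q_k(t,-t\omega)$. The pair $(b,\omega)$ has a bounded density. Plancherel's theorem and the substitution $\eta=-t\omega$ therefore give
$$E\langle H_k,q\rangle^2\lesssim\ell^{2\nu+2}\iint|\hat\psi(\ell t)|^2|t|^{1-d}|\hat q_k(t,\eta)|^2\,d\eta\,dt\lesssim\ell^{2\nu+d+1}\|q_k\|^2 .$$
Summing over $k$ proves (5.1).

Let $w$ be a bounded weight on $\Omega$, assumed Lipschitz in the case of $\mathcal C$, and write $[q,q']=\int_\Omega qq'w$. Let $(G',H')$ be an independent copy of $(G,H)$. Then
$$E[H,H']^2\lesssim\ell^{d+4\sigma},\qquad E[H,G']^4\lesssim\ell^{d+4\sigma}.\tag{5.2}$$
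The first bound is (5.1) with $q=wH'$.

For the second, note that $|[H_k,G']|\lesssim\ell^{2\nu+(d+1)/2}$. When $\nu=0$ this follows from boundedness. When $\nu=1$ it follows because $wG'$ is Lipschitz and $H_k$ integrates to zero over $x_1$-intervals of length $\ell$. Khintchine's inequality now gives $E[H,G']^4\lesssim\ell^{8\nu+d+3}\le\ell^{d+4\sigma}$.

*Step 3. The priors.* We choose a density $f_0$, an amplitude $a$, and affine maps $A_1,\dots,A_N$ with common Jacobian $v$ and disjoint images $A_j\Omega$.

For $\mathcal M$, let $s=n^{-1/d}$. Let $f_0=1+\frac12T\big((\sum_ix_i-d/2)/(ds)\big)$ on the cube, where $T$ is truncation to $[-1,1]$. Let $A_jx=c_j+sx$, with $N\asymp s^{1-d}$ centers on the hyperplane $\sum_i x_i=d/2$ and all cells inside the cube. The partial derivatives of $f_0\circ A_j$ on $\Omega$ equal $1/(2d)$. Let $a$ be a small constant.

For $\mathcal C$, let $s=n^{-1/(d+4)}$ and let $f_0$ be proportional to $1+|x|^2$ on the cube. Let $A_jx=c_j+sx$, with $N\asymp s^{-d}$ cells inside the cube. Let $a$ be a small multiple of $s^2$.

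For $\mathcal L$, let $s=n^{-1/(d+1)}$, $a=1/|\Omega|$ and $f_0=a1_\Omega$. Choose $N\asymp s^{1-d}$ points $c_j\in\mathbb R^{d-1}$ with $|c_j|\le1/2$ and mutual distances at least $3s$. Put
$$A_j(x_1,y)=(s^2x_1+2s\,c_j\cdot y+|c_j|^2,\ c_j+sy).$$
These maps preserve $\{x_1\ge|y|^2\}$ and send $\Omega$ onto disjoint caps of $\Omega$.

In every case $f_0\asymp1$ on the cells, and
$$na^2v\asymp1,\qquad N\asymp N_n,\qquad Nv\lesssim1,\qquad Nav\to0 .$$

Under prior $i\in\{0,1\}$ the cells are treated independently. With probability $1/2$ cell $j$ is left unchanged. Otherwise we add $a(G+iH)\circ A_j^{-1}$ to $f_0$, using a fresh copy of $(G,H)$. Call the result $f$.

By Step 1, $f$ is nonnegative and has the required shape. For $\mathcal L$ this holds because $f=f_0\exp(-\sum_j\Phi_j\circ A_j^{-1})$, the sum running over the altered cells. The total mass $Z=\int f$ is $1+O(Nav)$. Hence $f/Z$ belongs to the class for large $n$.

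*Step 4. The priors cannot be distinguished.* Suppose we observe a Poisson process of intensity $4nf$. On cell $j$, let $L_q$ be the likelihood ratio of $f_0+aq\circ A_j^{-1}$ with respect to $f_0$. Then $E_0L_qL_{q'}=\exp[q,q']$ with the weight $w=4na^2v/(f_0\circ A_j)$, which is admissible in (5.2).

Put $\bar L_i=E L_{G+iH}$, the average being over $(G,H)$. The two mixture densities on the cell are $(1+\bar L_i)/2$. Their $\chi^2$ distance is therefore at most
$$E_0(\bar L_1-\bar L_0)^2=E\,e^{[G,G']}\{e^{\alpha+\beta+\delta}-e^\alpha-e^\beta+1\},$$
where $\alpha=[H,G']$, $\beta=[G,H']$ and $\delta=[H,H']$.

We may change the signs of $H$ and $H'$ separately without changing their laws. Averaging over these changes turns the braces into
$$(\cosh\alpha-1)(\cosh\beta-1)+\cosh\alpha\cosh\beta\,(\cosh\delta-1)+\sinh\alpha\sinh\beta\sinh\delta .$$
All the inner products are bounded, so this is $O(\alpha^2\beta^2+\delta^2)$. By (5.2), the $\chi^2$ distance on each cell is $O(\ell^{d+4\sigma})$.

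Choose $\ell$ so that $N\ell^{d+4\sigma}$ is a small constant. Since $1+\chi^2$ is multiplicative over cells, the two mixtures are within $1/4$ in total variation.

*Step 5. The functional is separated.* The mass $Z$ has the same law under both priors. Let $Y=\int f^2$. By the symmetry of $H$, the two prior means of $Y$ differ by
$$\tfrac12Na^2v\,E\|H\|^2\asymp N\ell^{2\sigma}/n\asymp\rho_n .$$
Each cell changes $Y$ and $Z$ by $O(av)$. Their prior variances are therefore
$$O(Na^2v^2)=O(Nv/n)=o(\rho_n^2).\tag{5.3}$$
In the irregular cases the last step uses $n\rho_n^2\to\infty$. For $\mathcal L$ with $d=4$ it uses $Nv\to0$.

Thus $F(f/Z)=Y/Z^2$ concentrates under the two priors within $o(\rho_n)$ of two numbers at least $c\rho_n$ apart. With probability tending to one, the Poisson process supplies $n$ independent observations from $f/Z$. By Step 4, every estimator based on such a sample has error at least $c\rho_n/3$, with probability at least $3/8-o(1)$, under one of the priors. □

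**PROOF OF PROPOSITION 2.1.** Use the preceding construction with one cell of a small fixed size $s$. Let $R$ be the maximum risk and $u=H\circ A_1^{-1}$.

The bias of $T_n$ at $f$ is $\langle f,K_nf\rangle-\|f\|^2$, and its absolute value is at most $\sqrt R$. Take its second difference over the three densities proportional to $f_0+a(G+iH)\circ A_1^{-1}$, $i=-1,0,1$. They have the same normalizing constant, so
$$\big|\langle u,K_nu\rangle-\|u\|^2\big|\lesssim\sqrt R .$$

Since $\int u=0$, we may replace $K_n$ here by its degenerate part $K^0$ in the Hoeffding decomposition under $f_0$. The variance of $T_n$ under $f_0$ is at most $R$. Hence the $L_2$ norm of $K^0$ on $A_1\Omega\times A_1\Omega$ is $O(n\sqrt R)$.

By (5.2), $\|E\,u\otimes u\|^2=E\langle u,u'\rangle^2\lesssim\ell^{d+4\sigma}$. Taking expectations and using the Cauchy–Schwarz inequality gives
$$\ell^{2\sigma}\lesssim\sqrt R\,\big(1+n\ell^{d/2+2\sigma}\big).$$
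Now take $\ell=n^{-2/(d+4\sigma)}$. □

**PROOF OF THEOREM 3.1.** Let $\Pi$ be the projection on a fixed space $V$ of dimension $D$, and let $\delta=\operatorname{dist}(f,V)$. The statistic (3.2) has mean $\|\Pi f\|^2=F(f)-\delta^2$. Its linear part is $2k^{-1}\sum_i\{\Pi f(X_i)-\|\Pi f\|^2\}$, and its degenerate part has variance at most $2B^2D/(k(k-1))$. Therefore
$$E\Big(U(V)-F(f)-\frac2k\sum_i\{f(X_i)-F(f)\}\Big)^2\le\delta^4+\frac{4B\delta^2}k+\frac{2B^2D}{k(k-1)} .\tag{5.4}$$

Next we bound the size of the net. The class is bounded in $L_2$, and (3.1) with $m\to\infty$ shows that it is totally bounded. Apply (3.1) with a large fixed $m$ and small $\varepsilon$. Every $f\in\mathcal F$ within $\varepsilon$ of $g$ is then within $\varepsilon/8$ of a fixed ball of radius $\varepsilon$ in a space of dimension $O(\varepsilon^{-\gamma})$. These $f$ are thus covered by $\exp(C\varepsilon^{-\gamma})$ balls of radius $\varepsilon/2$ centered in $\mathcal F$. Iterating gives $\log\#\mathcal G\lesssim\varepsilon_n^{-\gamma}=n\varepsilon_n^2$.

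Now consider (3.3) over any set $\mathcal G$ of densities bounded by $B$. Suppose that $\log\#\mathcal G\lesssim n\varepsilon^2$, that $n\varepsilon^2\ge1$, and that some $g_0\in\mathcal G$ is within $\varepsilon$ of $f$. If $\|g-f\|\ge2\varepsilon$, the criterion at $g$ exceeds that at $g_0$ by at least $\frac34\|g-f\|^2$ in expectation. The summands of the difference are bounded and have variance at most $9B\|g-f\|^2$. By Bernstein's inequality, $g$ is selected with probability at most $\exp(-cn\|g-f\|^2)$. A union bound gives
$$P(\|\hat g-f\|>t\varepsilon)\le e^{-ct^2},\qquad t\ge C.\tag{5.5}$$

In particular $E\|\hat g-f\|^4\lesssim\varepsilon_n^4$. Condition on $\hat g$ and combine (3.1) with (5.4). For each half, the remainder has second moment at most a constant times
$$\varepsilon_n^4m_n^{-4\sigma}+N_nm_n^d/n^2\asymp\rho_n^2 .$$
Averaging the two halves completes the proof. □

The proof of Theorem 3.2 needs two lemmas. From now on a *cell* is a closed parallelepiped $P$, and $tP$ is its dilation by $t$ about its center $x_P$. *Normalized coordinates* are affine coordinates in which $P=[-1,1]^d$. Divide $P$ into $m^d$ congruent subcells, and let $V_P$ be the space of functions on $P$ which are affine on each subcell. Its dimension is $(d+1)m^d$.

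**LEMMA 5.1.** (a) *Let $h$ have oscillation at most $\theta$ on $P$. Suppose that all sets $\{h>t\}$ are convex, or that $h$ is nondecreasing in each normalized coordinate. Then $\operatorname{dist}^2_{L_2(P)}(h,V_P)\lesssim\theta^2|P|/m$.*

(b) *There is $\delta_d>0$ with the following property. Let $h:3P\to(-\infty,\infty]$ be convex, with $|h|\le\theta$ outside a set of volume at most $\delta_d|P|$. Then $h$ is $C\theta$-Lipschitz on $2P$ in normalized coordinates, and $\operatorname{dist}^2_{L_2(P)}(h,V_P)\lesssim\theta^2|P|/m^3$.*

**PROOF.** Use normalized coordinates.

(a) Each set $\{h>t\}$ splits $O(m^{d-1})$ subcells. For a convex set this holds because the $C/m$-neighborhood of its boundary has volume $O(1/m)$. In the monotone case at most one subcell is split on each diagonal parallel to $(1,\dots,1)$. Integrating over $t$, the oscillations on the subcells sum to $O(\theta m^{d-1})$. Each is at most $\theta$, and the claim follows.

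(b) If $\delta_d$ is small, the convex set $\{h\le\theta\}$ contains $\frac{11}4P$. Otherwise a separating hyperplane would cut off too much of $3P$. If $h(x)<-3\theta$ at some $x\in\frac{11}4P$, then $h<-\theta$ at all midpoints between $x$ and $\frac{11}4P$, which is again too large a set. So $|h|\le3\theta$ on $\frac{11}4P$, and convexity gives the Lipschitz bound.

Consider a subcell with center $x$. The error of a supporting affine function at $x$ is largest at a vertex, and so is at most
$$e(x)=\sum_{v\in\{\pm2/m\}^d}\{h(x+v)+h(x-v)-2h(x)\}\lesssim\theta/m .$$
For fixed $v$, the centers lie on $O(m^{d-1})$ lines parallel to $v$. On each line the second differences telescope to $O(\theta/m)$. Thus $\sum_xe(x)\lesssim\theta m^{d-2}$, and $m^{-d}\sum_xe(x)^2\lesssim\theta^2m^{-3}$. □

The next lemma is a version for functions of the coverings by the regions of Macbeath (1952). For convex bodies, see Bárány and Larman (1988) and Arya, da Fonseca and Mount (2017). We count the cells by a change of variables through the logarithmic Laplace transform, an idea used by Klartag (2006).

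We use three standard facts.

- For a symmetric convex body $S$ there is a symmetric parallelepiped $T$ with $T/d\subset S\subset T$ (Auerbach's lemma).
- Consequently $|S||S^\circ|\ge c$, where $S^\circ$ is the polar body.
- Every convex body satisfies $|K-K|\le4^d|K|$ [Rogers and Shephard (1957)].

**LEMMA 5.2.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz, and suppose that the sets*
$$S(x)=\{v:\phi(x+v)+\phi(x-v)-2\phi(x)\le1\}$$
*are bounded. Let $A$ be bounded, and let the measurable set $A^+$ contain $x+S(x)/8$ for all $x\in A$. Then $A$ is covered by at most $C|A^+|^{1/2}L^{d/2}$ cells $P$ such that:*

(i) *$x_P\in A$ and $3P\subset x_P+S(x_P)/8$;*

(ii) *$P$ contains the ball of radius $c/L$ about $x_P$;*

(iii) *no point lies in more than $C$ of the sets $3P$.*

*The constants depend only on $d$.*

**PROOF.** Each $S(x)$ is symmetric and convex and contains the ball of radius $1/(2L)$. When working at a point $x$, we may subtract a supporting affine function, so that $\phi\ge0=\phi(x)$. Then $\phi\le1$ on $x+S(x)$.

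If $x'-x$ and $v$ lie in $S(x)/2$, the second difference at $x'$ with step $v$ is at most $2$. By convexity $S(x')\supset S(x)/4$. If $x'-x\in S(x)/8$, then $x-x'\in S(x')/2$, and the roles can be exchanged. Hence
$$x'-x\in S(x)/8\quad\Longrightarrow\quad S(x)/4\subset S(x')\subset4S(x).\tag{5.6}$$

We next prove that
$$\int_{\mathbb R^d}|S(x)|^{-2}\,dx\lesssim L^d.\tag{5.7}$$
Let $\Delta=\Delta(x)$ be the compact convex set of $y$ such that $\phi(x')\ge\phi(x)+y\cdot(x'-x)-1$ for all $x'$. Normalize at $x$ as above. This translates $\Delta$ and gives $0\in\Delta$.

Suppose $v\notin S(x)$. After a change of sign, $\phi(x+v)>1/2$, so $\phi(x+tv)=1/2$ for some $t\in(0,1)$. Let $y$ be a subgradient at $x+tv$, and put $\mu=t\,y\cdot v\ge1/2$. For all $x'$,
$$\phi(x')\ge\frac{\phi(x')}{2\mu}\ge-\frac12+\frac{y\cdot(x'-x)}{2\mu}.$$
Thus $y/(2\mu)\in\Delta$, and its inner product with $v$ exceeds $1/2$. It follows that $\frac12(\Delta-\Delta)^\circ\subset S(x)$. In particular $\Delta$ has interior points, and $|S(x)|^{-1}\lesssim|\Delta(x)|$.

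Return to the original $\phi$, and let $\phi^*$ be its convex conjugate. Let $\pi_x$ be the probability density proportional to $\exp\{x\cdot y-\phi^*(y)\}$. It is supported in $\{|y|\le L\}$. The exponent is at most $\phi(x)$ everywhere and at least $\phi(x)-1$ on $\Delta(x)$. Hence $\sup\pi_x\le e/|\Delta(x)|$.

By Markov's inequality, half the mass of $\pi_x$ lies in an ellipsoid of volume $C(\det\operatorname{Cov}\pi_x)^{1/2}$. Therefore $|\Delta(x)|^2\lesssim\det\operatorname{Cov}\pi_x$. The map from $x$ to the mean of $\pi_x$ has the positive definite Jacobian matrix $\operatorname{Cov}\pi_x$. It is thus injective, and its values lie in the ball of radius $L$. Changing variables gives $\int\det\operatorname{Cov}\pi_x\,dx\lesssim L^d$, which proves (5.7).

Put $\lambda=1/(408d)$. Choose a maximal family of points $x_j\in A$ for which the sets $x_j+\lambda S_j$ are disjoint, where $S_j=S(x_j)$. If $x\in A$, then $x+\lambda S(x)$ meets some $x_j+\lambda S_j$. By (5.6), $S(x)\subset16S_j$, so $x\in x_j+17\lambda S_j$.

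Choose parallelepipeds with $T_j/d\subset S_j\subset T_j$, and let $P_j=x_j+T_j/(24d)$. These cells cover $A$ and satisfy (i) and (ii).

If $x\in3P_j$, then by (5.6) the set $x_j+\lambda S_j$ lies in $x+S(x)$ and has volume at least $(\lambda/4)^d|S(x)|$. Disjointness gives (iii).

Finally, (5.6) shows that the integral of $|S(x)|^{-1}$ over each $x_j+\lambda S_j$ is at least $(\lambda/4)^d$. The number of cells is thus at most $C\int_{A^+}|S(x)|^{-1}dx$. Apply the Cauchy–Schwarz inequality and (5.7). □

**PROOF OF THEOREM 3.2.** Given finitely many cells, each with a space of functions, we form $V$ by restricting the $j$th space to $P_j\setminus\bigcup_{i<j}P_i$ and taking the direct sum. The dimension of $V$ is at most the sum of the dimensions. The squared distance from a function to $V$ is at most the sum of its squared distances on the cells, plus its squared norm outside the cells. In each case below, the cells and spaces depend only on $g$, $\varepsilon$ and $m$.

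*Monotone densities.* Extend $f$ and $g$ to $\mathbb R^d$ as follows. Give them the value $0$ where some coordinate is negative, and the value $B$ at the other points outside the cube. The extensions are monotone and agree off the cube.

Given $0<\tau\le1$, call a dyadic subcube $P$ *good* if $\operatorname{osc}(g;9P)^2|P|\le\tau^2$. All cubes of volume at most $\tau^2/B^2$ are good, so the maximal good cubes tile $[0,1]^d$.

Suppose that $P$ and $P'$ are maximal, that $3P$ meets $3P'$, and that the side of $P'$ is at most one eighth of that of $P$. Then the parent $P''$ of $P'$ satisfies $9P''\subset9P$ and is good, a contradiction. So the sets $3P$ have bounded overlap.

Telescoping along diagonals shows that the sum of $\operatorname{osc}(g;9P)$ over all dyadic cubes of side $s$ is $O(s^{1-d})$. Hence $O(s^{1-d/2}/\tau)$ of them fail to be good. Sum over $s\ge(\tau/B)^{2/d}$. The number $N$ of maximal good cubes is then $O(\tau^{-2(d-1)/d})$ for $d\ge3$ and $O(\tau^{-6/5})$ for $d\le2$. Take $\tau=\varepsilon^d$ and $\tau=\varepsilon^{5/2}$, respectively. In both cases $N\lesssim\varepsilon^{-\gamma}$ and $N\tau^2\lesssim\varepsilon^2$.

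On $P$, the function $f$ lies between its averages over the two diagonal neighbors of $P$. Therefore
$$\operatorname{osc}(f;P)^2|P|\lesssim\tau^2+\int_{3P}(f-g)^2 .$$
Lemma 5.1(a) and summation over $P$ give (3.1).

*Convex densities.* Partition $(0,1)$ into dyadic intervals $J$, with a bounded number of each length, so that the triples $3J$ lie in $(0,1)$ and have bounded overlap. Let $Q$ range over products of $d$ such intervals. Then $\sum_Q|Q|^\beta<\infty$ for every $\beta>0$.

Discard the boxes with $|Q|<\varepsilon^{4+6\gamma}$. Their total volume is $O(\varepsilon^{2+3\gamma})=O(\varepsilon^2m^{-3})$. There remain $O(\log^d(2/\varepsilon))$ boxes.

Fix a remaining box and use its normalized coordinates. Since $g$ is convex and bounded on $3Q$, its subgradients on $2Q$ are bounded. Let $\tilde g$ be the supremum of its supporting affine functions at points of $2Q$. Put $t=\varepsilon|Q|^{-1/4}$, where $|Q|$ is the original volume. Apply Lemma 5.2 with
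$$A=Q,\qquad\phi(x)=\tilde g(x)/t+(|x|_\infty-1)_+ .$$
Both summands have nonnegative second differences. The second summand thus forces $x+S(x)\subset2Q$ for $x\in Q$, and we take $A^+=2Q$. We obtain $O(1+t^{-d/2})$ cells. The total over all boxes is $O(\varepsilon^{-d/2})$, and all the triples have bounded overlap.

If $l$ is a supporting affine function of $g$ at $x_P$, then $0\le g-l\le t$ on $3P$. Apply Lemma 5.1(b) to $f-l$. By Chebyshev's inequality we may take $\theta^2=C|P|^{-1}\int_{3P}(f-l)^2$. This gives
$$\operatorname{dist}^2_{L_2(P)}(f,V_P)\lesssim m^{-3}\Big(t^2|P|+\int_{3P}(f-g)^2\Big).$$
Since $\sum_Qt^2|Q|=\varepsilon^2\sum_Q|Q|^{1/2}\lesssim\varepsilon^2$, summation gives (3.1).

*Log-concave densities.* Write $f=Be^{-u}$ and $g=Be^{-w}$. The functions $u$ and $w$ are convex, possibly infinite, and at least $|x|$.

Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(t-k)=1$. Put $\Psi(s)=\int_s^\infty e^{-t}\chi(t)\,dt$. Then
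$$f=B\sum_{k\ge0}e^{-k}h_k,\qquad h_k=\Psi(u-k).$$
The function $\Psi$ is nonincreasing and vanishes on $[1,\infty)$. It is bounded, as are its first two derivatives. So $h_k$ is bounded, has convex upper level sets, and vanishes unless $u<k+1$.

Write $\lesssim_k$ for an inequality up to a factor $C(k+1)^C$. We claim that for dyadic $\eta\le1/2$ and every $m\ge1$ there is a space $V_k$, not depending on $f$, such that
$$\dim V_k\lesssim_k\eta^{-\gamma/2}m^d,\qquad\operatorname{dist}^2(h_k,V_k)\lesssim_km^{-1}\big(\eta+e^{2k}\|f-g\|^2\big).\tag{5.8}$$

To deduce (3.1), use (5.8) for $k\le C\log(2/\varepsilon)$. Take $\eta\asymp\min(1/2,\varepsilon^2e^k)$, and replace $m$ by $m(k+1)^M$ for a large fixed integer $M$. Let $V=\sum_kV_k$. The dimensions sum to $O(\varepsilon^{-\gamma}m^d)$, and
$$\sum_ke^{-k}\operatorname{dist}(h_k,V_k)\lesssim m^{-1/2}(\varepsilon+\|f-g\|).$$
The omitted terms have norm $O(\varepsilon^{1+\gamma})=O(\varepsilon m^{-1/2})$. This gives (3.1).

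It remains to prove (5.8). Choose $C_0\ge3$ so that $\int B\min(e^{-C_0},e^{-|x|})\,dx\le1/2$. The convex set $\{w\le C_0\}$ then has volume at least $1/(2B)$ and lies in the ball of radius $C_0$. Hence it contains a ball of radius $c$. Move the origin to the center of that ball.

Let $K=\{w\le k+C_0\}$ and let $p$ be its Minkowski functional. Then $p$ is convex and $C$-Lipschitz, $K$ has diameter $O(k+1)$, and $h_k=0$ where $p>C(k+1)$.

Consider a shell $A=\{s-r\le p\le s\}$ with $r,s\lesssim k+1$, and put $\phi_A=2(p-s)_+/r$. Suppose that Lemma 5.2 is applied to $\phi_A$, or to $\phi_A$ plus another convex Lipschitz function. For $x\in A$ and $v\in S(x)$ we have $p(x\pm v)\le s+r/2$. Convexity then gives $|p(x\pm v/8)-p(x)|\le3r/16$. We may therefore take
$$A^+=\{s-5r/4\le p\le s+r/4\},\qquad|A^+|\lesssim_kr .$$

We cover the support of $h_k$ by three kinds of shells. Their enlargements $A^+$ have bounded overlap.

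(i) *The collar $\{1-\eta\le p\le1+\eta\}$.* Lemma 5.2 with $\phi_A$ gives $\lesssim_k\eta^{-(d-1)/2}$ cells, of total volume $\lesssim_k\eta$. By Lemma 5.1(a), their total squared error is $\lesssim_k\eta/m$.

(ii) *The outer shells $\{1+r\le p\le1+2r\}$, for $r=\eta,2\eta,\dots$ up to $C(k+1)$.* Lemma 5.2 with $\phi_A$ gives $\lesssim_kr^{-(d-1)/2}$ cells in each shell, and $\lesssim_k\eta^{-\gamma/2}$ cells in all.

For such a cell, $3P$ is disjoint from $K$. Let $P'$ be the image of $P$ under $x\mapsto x/(1+3r)$. On $P'$ we have $1-p\asymp r/(1+3r)$. So $P'\subset K$, and the sets $P'$ from all the outer shells have overlap $\lesssim_k1$.

Suppose that $h_k$ does not vanish on $P$, so that $u(x_0)<k+1$ for some $x_0\in P$. We show that
$$|P|\lesssim_ke^{2k}\int_{3P\cup P'}(f-g)^2.\tag{5.9}$$
Let $E=\{x\in P':u(x)<k+C_0+1\}$. On $P'\setminus E$ we have $g-f\ge ce^{-k}$. This proves (5.9) if $|E|\le|P'|/2$.

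Suppose instead that $|E|>|P'|/2$. The contraction moves points of $P$ by a distance $\lesssim_kr$, while $P$ contains a ball of radius $cr$ about its center. So there is $\lambda\le1/C_0$, with $1/\lambda\lesssim_k1$, such that $(1-\lambda)x_0+\lambda E\subset3P$. On this set $u\le k+2$ by convexity, and $w>k+3$. Hence $f-g\ge ce^{-k}$ there, and (5.9) follows again.

By Lemma 5.1(a) and (5.9), the outer cells have total squared error $\lesssim_ke^{2k}\|f-g\|^2/m$.

(iii) *The inner shells $\{1-2r\le p\le1-r\}$, for $r=\eta,2\eta,\dots,1/2$.* Since $0\le w\le k+C_0$ on $K$, the subgradients of $w$ on $\{p\le1-r/2\}$ have length $\lesssim_k1/r$. Let $\tilde w$ be the supremum of the supporting affine functions at those points. Apply Lemma 5.2 to $\phi_A+\tilde w/t$, where $t=(\eta/r)^{3/5}$. The number of cells in all the inner shells is
$$\lesssim_k\sum_rr^{1/2}(tr)^{-d/2}=\eta^{-3d/10}\sum_rr^{(5-2d)/10}\lesssim\eta^{-\gamma/2}.$$

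For each cell there is an affine function $l$ with $0\le w-l\le t\le1$ on $3P$. Then $-1\le l\le k+C_0$ on $3P$, so $|\nabla l|\lesssim_k1$ in normalized coordinates. On $P$ we use the span of $V_P$ and $\Psi(l-k)$. Put
$$\theta^2=\frac1{|P|}\int_{3P}(e^{l-u}-1)^2 .$$
Since $e^{l-u}-1=e^l(f-g)/B+(e^{l-w}-1)$, we have
$$\theta^2|P|\lesssim t^2|P|+e^{2k}\int_{3P}(f-g)^2 .\tag{5.10}$$

If $\theta$ exceeds a small constant, Lemma 5.1(a) bounds the squared error on $P$ by $C|P|/m\lesssim\theta^2|P|/m$.

Otherwise, Chebyshev's inequality shows that $|u-l|\le C\theta$ outside a set of volume at most $\delta_d|P|$. By Lemma 5.1(b), $u-l$ is then $C\theta$-Lipschitz on $P$, and hence also bounded by $C\theta$ there. The gradient of $h_k-\Psi(l-k)$ is, almost everywhere,
$$\Psi'(u-k)\nabla(u-l)+\{\Psi'(u-k)-\Psi'(l-k)\}\nabla l ,$$
and it has length $\lesssim_k\theta$. So the squared error on $P$ is again $\lesssim_k\theta^2|P|/m$.

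Sum (5.10) over the cells, using $\sum_rrt^2=\eta\sum_r(\eta/r)^{1/5}\lesssim\eta$. Together with (i) and (ii), this proves (5.8) and the theorem. □

**PROOF OF THEOREM 4.1.** In each of the three cases $\sigma\gamma<d$. Fix $\kappa$ with $\gamma/d<\kappa<1/\sigma$. Put $\Lambda=(\log n)^M$ for a large constant $M$, and
$$\varepsilon'=\varepsilon_n/\Lambda,\qquad m'=\lfloor m_n\Lambda^{-\kappa}\rfloor,\qquad\delta_n=\varepsilon'/\log n .$$

Since every $\gamma_i<\gamma$, there is a sequence $i(n)\to\infty$ such that, for large $n$, the set $\mathcal S=\bigcup_{i\le i(n)}\mathcal S_i$ has a $\delta_n$-net in $\mathcal F$ of cardinality at most $\exp(n\delta_n^2)$. Select $g$ from this net by (3.3), using the first half of the sample. By (5.5),
$$P_f(\|g-f\|>\varepsilon')\le n^{-2}\qquad\text{for }f\in\mathcal S.\tag{5.11}$$

Let $V$ be the span of $V(g,\varepsilon',m')$ and $g$, and let $\Pi$ be the projection on $V$. Then $\dim V\lesssim n^2\rho_n^2\Lambda^{\gamma-\kappa d}$.

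Divide the second half of the sample into $\lceil C\log n\rceil$ blocks. On each block compute $U(V)$ and $U(V)-2\mathbb Pg+\|g\|^2$. Given $g$, their means are $\|\Pi f\|^2$ and $\|\Pi(f-g)\|^2$. Their variances are
$$O\big(n^{-1}\log n+\rho_n^2\Lambda^{\gamma-\kappa d}\log^2n\big)=o(\rho_n^2)$$
if $M$ is large. Let $T_1$ and $T_2$ be the medians of the two statistics over the blocks. By the Chebyshev and Hoeffding inequalities, both medians are within $\rho_n/2$ of the respective means on an event $\mathcal E$ of probability at least $1-n^{-2}$. This holds for every $f\in\mathcal F$.

If $T_2\le2\varepsilon'^2$, let $F_n^*$ be the point of $[T_1-\rho_n,T_1+\rho_n]$ nearest to $\tilde F_n$. Otherwise let $F^*_n=\hat F_n$. In both cases truncate the result to $[0,B]$, which contains $F(f)$.

Suppose that $\mathcal E$ holds and $T_2\le2\varepsilon'^2$. Since $\rho_n=o(\varepsilon'^2)$, we have $\|\Pi(f-g)\|^2\le3\varepsilon'^2$. With $\delta=\operatorname{dist}(f,V)$, condition (3.1) gives
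$$\delta^2\le Cm'^{-2\sigma}(4\varepsilon'^2+\delta^2).$$
As $m'\to\infty$, it follows that $\delta^2\lesssim m'^{-2\sigma}\varepsilon'^2\asymp\rho_n\Lambda^{2\sigma\kappa-2}=o(\rho_n)$. So $F(f)=\|\Pi f\|^2+\delta^2$ lies in $[T_1-\rho_n,T_1+\rho_n]$, and
$$|F_n^*-F(f)|\le\min\{2\rho_n,\ |\tilde F_n-F(f)|\}.\tag{5.12}$$

For every $f\in\mathcal F$, the risk of $F^*_n$ is therefore at most $4\rho_n^2+E_f(\hat F_n-F(f))^2+B^2n^{-2}\lesssim\rho_n^2$. With Theorem 2.1 this proves the first assertion.

Now let $f\in\mathcal S$. By (5.11), with probability at least $1-2n^{-2}$ the event $\mathcal E$ holds and $\|f-g\|\le\varepsilon'$. Then $T_2\le2\varepsilon'^2$, so (5.12) applies. This proves the second assertion. □

**PROOF OF PROPOSITION 4.1.** For $d=4$, the proof of Theorem 2.1 gives a lower bound $c\rho_n^2=c/n$ over the log-concave densities constructed in its Step 3. These densities are uniformly bounded and supported in $\Omega$. Each is constant on $\Omega$ outside a set of volume $O(Nv)=o(1)$. Hence $I(f)\to0$ uniformly over them, and the claim follows. □

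## REFERENCES

ARYA, S., DA FONSECA, G. D. and MOUNT, D. M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* **58** 849–870.

BALAKRISHNAN, S., KENNEDY, E. H. and WASSERMAN, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

CAI, T. T. and LOW, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33** 2930–2956.

CAI, T. T. and LOW, M. G. (2006). Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34** 2298–2325.

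CANDÈS, E. J. and DONOHO, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* **57** 219–266.

DONOHO, D. L. and NUSSBAUM, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6** 290–323.

EFROMOVICH, S. and LOW, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24** 1106–1125.

GAO, F. and WELLNER, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.* **98** 1751–1764.

GINÉ, E. and NICKL, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** 47–61.

GUNTUBOYINA, A. and SEN, B. (2013). Covering numbers for convex functions. *IEEE Trans. Inform. Theory* **59** 1957–1965.

KIM, A. K. H. and SAMWORTH, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

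KLARTAG, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* **16** 1274–1290.

KUR, G., DAGAN, Y. and RAKHLIN, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

LAURENT, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24** 659–681.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

MACBEATH, A. M. (1952). A theorem on non-homogeneous lattices. *Ann. of Math.* **56** 269–293.

MUKHERJEE, R. and SEN, B. (2019). On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. *Electron. J. Stat.* **13** 4416–4448.

MUKHERJEE, R., TCHETGEN TCHETGEN, E. and ROBINS, J. (2015). Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249.

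ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

ROGERS, C. A. and SHEPHARD, G. C. (1957). The difference body of a convex body. *Arch. Math.* **8** 220–233.

SAMWORTH, R. J. (2025). Nonparametric inference under shape constraints: past, present and future. arXiv:2509.26040.
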